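# On portfolio choice against a benchmark: a short proof of the optimal decay rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Puhalskii found the optimal decay rates of the shortfall and outperformance probabilities when the securities and the benchmark are geometric Brownian motions, positions are unconstrained, and the initial condition is exponentially negligible. We give a short proof of both results, including the degenerate cases. In the main case we maximise a Sharpe ratio over constant portfolios. The first order condition yields an exponential supermartingale, and one application of Markov's inequality compares the maximiser with all dynamic portfolios, for both criteria at once. No change of measure or growth condition on the portfolios is needed. We also prove the accompanying assertion that a constant portfolio attains the rates, except in one boundary case where we show it to be false.

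## 1 Introduction

An investor who is judged against a benchmark is interested in the ratio $Z_t$ of wealth to the benchmark and, over long horizons, in its growth rate $L_t=(1/t)\ln Z_t$. Given a threshold $q$, one would like the shortfall probability $P(L_t<q)$ to decay as fast as possible. If $q$ is too high for that, one would like the outperformance probability $P(L_t\ge q)$ to decay as slowly as possible. These criteria were put forward by Stutzer [15, 16] and Pham [9], respectively. Puhalskii [11] solved both problems for the multidimensional, possibly incomplete, model of Browne [2].

The proof in [11] has three parts. Two variational problems are solved explicitly by means of orthogonal decompositions, a cubic equation and a long case analysis. The shortfall probability is then bounded below by Girsanov's theorem and the Lenglart–Rebolledo inequality, under a growth condition on the portfolios. Finally, the outperformance probability is bounded above by a separate Chernoff argument, which needs a dual representation of the rate.

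Later work has concentrated on models with economic factors. Hata, Nagai and Sheu [6] and Nagai [8] use duality with risk sensitive control; see also the survey by Pham [10]. Puhalskii and Stutzer [13] and Puhalskii [12] allow general benchmarks and already dispense with the growth condition. They rely on ergodic Bellman equations, saddle points and changes of measure, and they impose nondegeneracy conditions that are absent from [11].

The purpose of this paper is to replace the three parts of the proof in [11] with one algebraic identity, (3.1) below. It is the first order condition for the constant portfolio with the greatest Sharpe ratio, and we never need to compute that portfolio. Completing a square in the identity evaluates both variational problems. Integrating it along an arbitrary portfolio gives the logarithm of a stochastic exponential, from which both probability bounds follow. Beyond Itô's formula and Markov's inequality, we use only two probabilistic facts: the logarithmic asymptotics of the normal tail, and the fact that a stochastic exponential has expectation at most one.

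The ingredients have precedents. The link between Sharpe ratios and shortfall probabilities of fixed portfolios goes back to Roy [14] and, for decay rates, to Stutzer [15]. Bell and Cover [1] compare a portfolio with all its competitors by a first order condition and Markov's inequality. Pairing a candidate portfolio with a deflator is the method of Karatzas, Lehoczky, Shreve and Xu [7], developed for long horizons by Guasoni and Robertson [5]. Our Lemma 4.1 is an estimate of the Neyman–Pearson type, in the spirit of Föllmer and Leukert [3] and Föllmer and Schachermayer [4]. A stochastic exponential also underlies the Chernoff bound in [11]. What we add is the observation that the Sharpe ratio maximiser supplies a single deflator which is sharp for both criteria and which identifies both rates.

Section 2 describes the model and states the theorems. Section 3 derives the identity and evaluates the variational problems. Section 4 proves the theorems in the main case and Section 5 treats the degenerate cases. Section 6 contains some remarks.

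## 2 The model, a heuristic, and the main results

Let $W$ be an $m$-dimensional standard Wiener process relative to a filtration on a complete probability space. The prices of $n$ risky securities, a safe security and the benchmark are positive and obey

$$
\frac{dS^i_t}{S^i_t}=a^i\,dt+b^i\cdot dW_t,\qquad \frac{dB_t}{B_t}=r\,dt,\qquad \frac{dI_t}{I_t}=\alpha\,dt+\beta\cdot dW_t ,
$$

with constant coefficients. We write $a$ for the vector with entries $a^i$, $b$ for the $n\times m$ matrix with rows $b^i$, and $\mathbf 1$ for the vector of ones. The rank of $b$ is arbitrary.

A *portfolio* is a measurable adapted $\mathbb R^n$-valued process $\pi$ with $\int_0^t\|\pi_s\|^2ds<\infty$ a.s. for all $t$. Its entries are the fractions of the self-financing wealth $X_t$ held in the risky securities. A vector $u\in\mathbb R^n$ is identified with the constant portfolio $\pi_t=u$. Put

$$
M(u)=u\cdot(a-r\mathbf 1)-\tfrac12\|b^Tu\|^2+r-\alpha+\tfrac12\|\beta\|^2,\qquad N(u)=b^Tu-\beta .
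$$

Let $Z_t=X_t/I_t$ and $L^\pi_t=(1/t)\ln Z_t$. Itô's formula gives

$$
L^\pi_t=\frac{\ln Z_0}{t}+Y^\pi_t,\qquad Y^\pi_t=\frac1t\int_0^tM(\pi_s)\,ds+\frac1t\int_0^tN(\pi_s)\cdot dW_s. \tag{2.1}
$$

We call a function of $t$ *negligible* if it is $o(e^{-Kt})$ as $t\to\infty$ for every $K$. As in [11], we assume throughout that

$$
\delta_t(\epsilon)=P(|\ln Z_0|>\epsilon t)\ \text{ is negligible for every }\epsilon>0. \tag{2.2}
$$

The decay rates are defined in terms of $H(v)=\sup_{u\in\mathbb R^n}\big(M(u)+N(u)\cdot v\big)$ by

$$
J_q=\inf\Big\{\tfrac12\|f\|_2^2:\int_0^1H(f_s)\,ds\le q\Big\},\qquad
J'_q=\inf\Big\{\tfrac12\|f\|_2^2:\int_0^1H(f_s)\,ds\ge q\Big\}.
$$

Here $f\in L_2([0,1],\mathbb R^m)$, $\|\cdot\|_2$ is the norm of that space, and $\inf\emptyset=\infty$. The function $J$ is nonincreasing and $J'$ is nondecreasing. The subscripts $q-$ and $q+$ denote one-sided limits.

Constant portfolios suggest what to expect. Let $z^\pm=\max(\pm z,0)$. If $N(u)\neq0$ and $R=(M(u)-q)/\|N(u)\|$, then

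$$
\lim_{t\to\infty}\frac1t\ln P(L^u_t\le q)=-\frac{(R^+)^2}{2},\qquad
\lim_{t\to\infty}\frac1t\ln P(L^u_t\ge q)=-\frac{(R^-)^2}{2}, \tag{2.3}
$$

and the same holds with strict inequalities. Indeed, $Y^u_t$ is normal with mean $M(u)$ and variance $\|N(u)\|^2/t$. So, for $Y^u_t$, (2.3) is the estimate $t^{-1}\ln\Phi(-z\sqrt t)\to-(z^+)^2/2$ for the standard normal distribution function $\Phi$. The limits are finite and continuous in $q$, so by (2.2) they carry over to $L^u_t$.

Under either criterion, then, a best constant portfolio is one that attains the greatest Sharpe ratio

$$
\rho_q=\sup_{u:\,N(u)\ne0}\frac{M(u)-q}{\|N(u)\|}. \tag{2.4}
$$

One may guess that dynamic portfolios achieve no better rates. The proof rests on the cancellation of the quadratic terms in

$$
M(u)+\tfrac12\|N(u)\|^2=u\cdot(a-r\mathbf 1-b\beta)+r-\alpha+\|\beta\|^2. \tag{2.5}
$$

If $a-r\mathbf 1$ is in the range of $b$, then (2.5) is an affine function of $N(u)$. In that case $M$ takes a single value $q_0$ on the zeros of $N$, and we put $q_0=-\infty$ if $N$ has no zeros. We call $q$ *regular* if $a-r\mathbf 1$ is in the range of $b$, $b\ne0$, and $q>q_0$.

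In the theorems, $q\in\mathbb R$ is arbitrary, and $\mathcal U$ is any class of portfolios that contains the constant ones. It may be the class used in [11] or the class of all portfolios.

**Theorem 2.1.** *Under (2.2),*

$$
\liminf_{t\to\infty}\frac1t\ln\inf_{\pi\in\mathcal U}P(L^\pi_t<q)\ge-J_{q-}, \tag{2.6}
$$

$$
\limsup_{t\to\infty}\frac1t\ln\inf_{\pi\in\mathcal U}P(L^\pi_t\le q)\le-J_q. \tag{2.7}
$$

*If $J_{q-}<\infty$, then $J_{q-}=J_q$, so both left-hand sides are limits and equal $-J_q$.*

**Theorem 2.2.** *Under (2.2),*

$$
\limsup_{t\to\infty}\frac1t\ln\sup_{\pi\in\mathcal U}P(L^\pi_t\ge q)\le-J'_q, \tag{2.8}
$$

$$
\liminf_{t\to\infty}\frac1t\ln\sup_{\pi\in\mathcal U}P(L^\pi_t>q)\ge-J'_{q+}. \tag{2.9}
$$

*If $J'_{q+}<\infty$, then $J'_{q+}=J'_q$, so both left-hand sides are limits and equal $-J'_q$.*

These are Theorems 2.1 and 2.2 of [11]. Theorem 2.3 there has to be amended by excluding the case

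$$
b\ne0,\quad \beta\text{ is in the range of }b^T,\quad a-r\mathbf 1=b\beta,\quad q=r-\alpha+\|\beta\|^2,\quad Z_0\le1\text{ a.s.} \tag{2.10}
$$

**Theorem 2.3.** *Assume (2.2). Unless (2.10) holds, there is $\hat u\in\mathbb R^n$ such that*

$$
\lim_{t\to\infty}\frac1t\ln P(L^{\hat u}_t<q)=\lim_{t\to\infty}\frac1t\ln P(L^{\hat u}_t\le q)=-J_q\quad\text{if }J_{q-}<\infty,
$$

$$
\lim_{t\to\infty}\frac1t\ln P(L^{\hat u}_t>q)=\lim_{t\to\infty}\frac1t\ln P(L^{\hat u}_t\ge q)=-J'_q\quad\text{if }J'_{q+}<\infty.
$$

*For regular $q$, any maximiser in (2.4) has these properties. If (2.10) holds, no vector has them.*

## 3 Evaluating the variational problems

In this section and the next, $q$ is regular and $\rho=\rho_q$.

**Lemma 3.1.** *The supremum in (2.4) is attained. Given a maximiser $\hat u$, put*

$$
\sigma=\|N(\hat u)\|,\qquad \nu=N(\hat u)/\sigma,\qquad \kappa=\rho+\sigma .
$$

*Then $\kappa\ge0$ and, for all $u\in\mathbb R^n$,*

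$$
M(u)-q=\kappa\,\nu\cdot N(u)-\tfrac12\|N(u)\|^2-\tfrac12\sigma^2. \tag{3.1}
$$

*Proof.* By (2.5), $A(u)=M(u)-q+\|N(u)\|^2/2$ is an affine function of $x=N(u)$, and $x$ runs over an affine subspace of positive dimension. The ratio in (2.4) equals $A/\|x\|-\|x\|/2$, which is continuous in $x\ne0$ and tends to $-\infty$ as $\|x\|\to\infty$. If the subspace contains the origin, the ratio also tends to $-\infty$ as $x\to0$, because $A\to q_0-q<0$. Hence a maximiser exists.

Let $g(y)=\rho y+y^2/2$, so that $g'(\sigma)=\kappa$. The maximality of $\hat u$ means that

$$
A(u)\le g(\|N(u)\|)\quad\text{whenever }N(u)\neq0,\text{ with equality at }u=\hat u. \tag{3.2}
$$

The right-hand side is differentiable at $\hat u$, so the affine function $A$ is its tangent there:

$$
A(u)=g(\sigma)+\kappa\,\nu\cdot\big(N(u)-\sigma\nu\big)=\kappa\,\nu\cdot N(u)-\tfrac12\sigma^2 .
$$

This is (3.1).

Finally, take $h$ with $b^Th\ne0$, and choose its sign so that $A$ does not decrease along the ray from $\hat u$ in the direction $h$. On this ray $\|N\|$ assumes every value $y\ge\sigma$. By (3.2), $g(y)\ge A(\hat u)=g(\sigma)$ for all such $y$. Thus $\kappa=g'(\sigma)\ge0$. ∎

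**Lemma 3.2.** *We have $J_q=(\rho_q^+)^2/2$ and $J'_q=(\rho_q^-)^2/2$. Both functions are continuous on $(q_0,\infty)$.*

*Proof.* For all $v\in\mathbb R^m$,

$$
\sigma(\rho+\nu\cdot v)\le H(v)-q\le\tfrac12\big(\|v+\kappa\nu\|^2-\sigma^2\big). \tag{3.3}
$$

The left inequality comes from taking $u=\hat u$ in the definition of $H$. The right one comes from (3.1) and the inequality $x\cdot z-\|x\|^2/2\le\|z\|^2/2$, with $x=N(u)$ and $z=v+\kappa\nu$.

If $\int_0^1H(f_s)ds\le q$, the left inequality gives $\rho\le-\int_0^1\nu\cdot f_s\,ds\le\|f\|_2$. The constant function $f=-\rho^+\nu$ satisfies this constraint by the right inequality, since $\kappa-\rho^+=\min(\kappa,\sigma)\in[0,\sigma]$. Hence $J_q=(\rho^+)^2/2$.

If $\int_0^1H(f_s)ds\ge q$, the right inequality gives $\sigma\le\|f+\kappa\nu\|_2\le\|f\|_2+\kappa$, that is, $-\rho\le\|f\|_2$. The constant function $f=\rho^-\nu$ satisfies this constraint by the left inequality. Hence $J'_q=(\rho^-)^2/2$.

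As a supremum of affine functions of $q$, the function $\rho_q$ is convex. It is finite on $(q_0,\infty)$, so it is continuous there. ∎

## 4 Proof of Theorems 2.1–2.3 for regular thresholds

By Lemma 3.2, $J_{q-}=J_q$ and $J'_{q+}=J'_q$. The same lemma and (2.3) with $u=\hat u$ prove Theorem 2.3, and therefore (2.7) and (2.9). It remains to prove (2.6) and (2.8).

Let $\xi_t=\rho+\nu\cdot W_t/t$, so that $Y^{\hat u}_t=q+\sigma\xi_t$. The next lemma bounds the probability that some other portfolio comes close to the threshold while $\hat u$ misses it.

**Lemma 4.1.** *For every portfolio $\pi$, all $t>0$ and all $\epsilon,y\ge0$,*

$$
P\big(Y^\pi_t\ge q-\epsilon,\ \xi_t\le-y\big)\le e^{-t(\rho^2/2+\kappa y-\epsilon)} .
$$

*Proof.* Let $\phi_s=N(\pi_s)-\kappa\nu$. Since $\sigma=\kappa-\rho$, identity (3.1) reads

$$
M(\pi_s)-q=-\tfrac12\|\phi_s\|^2+\kappa\rho-\tfrac12\rho^2 .
$$

Substitution in (2.1) yields

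$$
t\big(Y^\pi_t-q-\kappa\xi_t+\tfrac12\rho^2\big)=\int_0^t\phi_s\cdot dW_s-\frac12\int_0^t\|\phi_s\|^2ds. \tag{4.1}
$$

The exponential of the right-hand side is a positive local martingale starting at one, so its expectation is at most one. As $\kappa\ge0$, the left-hand side is at least $t(\rho^2/2+\kappa y-\epsilon)$ on the event in question. Markov's inequality completes the proof. ∎

*Proof of (2.6).* Take $0<y<\sigma$ and $\epsilon=\sigma y/2$. By (2.1) and Lemma 4.1, for every portfolio $\pi$,

$$
P(L^\pi_t<q)\ge P(\xi_t\le-y)-e^{-t(\rho^2/2+\rho y+\sigma y/2)}-\delta_t(\epsilon).
$$

The right-hand side does not depend on $\pi$. Its first term equals $\Phi(-(\rho+y)\sqrt t)$ and has decay rate

$$
\tfrac12\big((\rho+y)^+\big)^2\le\tfrac12\rho^2+\rho y+\tfrac12y^2<\tfrac12\rho^2+\rho y+\tfrac12\sigma y .
$$

The other two terms are therefore exponentially smaller than the first. So the left-hand side of (2.6) is at least $-((\rho+y)^+)^2/2$, which tends to $-J_q$ as $y\downarrow0$. ∎

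*Proof of (2.8).* Take $y=0$ and $\epsilon>0$. By (2.1) and Lemma 4.1, for every portfolio $\pi$,

$$
P(L^\pi_t\ge q)\le P(\xi_t>0)+e^{-t(\rho^2/2-\epsilon)}+\delta_t(\epsilon).
$$

The first term equals $\Phi(\rho\sqrt t)$ and has decay rate $(\rho^-)^2/2=J'_q\le\rho^2/2$. So the left-hand side of (2.8) is at most $-J'_q+\epsilon$. Let $\epsilon\downarrow0$. ∎

## 5 Proof of Theorems 2.1–2.3 in the degenerate cases

Regularity can fail in three ways.

**Case 1: $a-r\mathbf 1$ is not in the range of $b$.** There is $h$ with $b^Th=0$ and $h\cdot(a-r\mathbf 1)>0$. Then $N(Kh)=-\beta$, while $M(Kh)\to\infty$ as $K\to\infty$. Thus $H\equiv\infty$, $J\equiv\infty$ and $J'\equiv0$, so (2.6) and (2.8) are trivial.

By (2.3), or by (2.2) if $\beta=0$, the decay rate of $P(L^{Kh}_t\le q)$ can be made arbitrarily large. This proves (2.7). It also shows that $P(L^{Kh}_t>q)\to1$ for large $K$, which gives (2.9) and Theorem 2.3.

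**Case 2: $b=0$ and $a=r\mathbf 1$.** All portfolios have the same $L^\pi_t$, and $H(v)=M(0)-\beta\cdot v$. If $\beta\neq0$, the Cauchy–Schwarz inequality gives $J_q=(R^+)^2/2$ and $J'_q=(R^-)^2/2$, where $R=(M(0)-q)/\|\beta\|$. The theorems then reduce to (2.3).

If $\beta=0$, then $L^\pi_t=M(0)+(\ln Z_0)/t$. The pair $(J_q,J'_q)$ equals $(\infty,0)$, $(0,0)$ or $(0,\infty)$ according as $q$ is less than, equal to or greater than $M(0)$. For $q=M(0)$ all assertions are trivial, since $J_{q-}=J'_{q+}=\infty$. For other $q$ they follow from (2.2).

**Case 3: $a-r\mathbf 1$ is in the range of $b$, $b\ne0$, and $q\le q_0$.** Take $u_0$ with $N(u_0)=0$. Then $Y^{u_0}_t=q_0$ and $H\ge q_0$. Hence $J_{q-}=\infty$ and $J'_q=0$, so (2.6) and (2.8) are trivial. If $q<q_0$, then $J'_{q+}=0$ and $P(L^{u_0}_t\le q)$ is negligible. The remaining assertions follow with $\hat u=u_0$.

Let $q=q_0$. Now $N(u)$ runs over the range of $b^T$. By (2.5), there is $p$ in that range with $bp=b\beta-(a-r\mathbf 1)$ and

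$$
M(u)=q-p\cdot N(u)-\tfrac12\|N(u)\|^2. \tag{5.1}
$$

Every $q'>q$ is regular, and (5.1) gives

$$
\rho_{q'}=\max_{y>0}\Big(\|p\|-\frac{q'-q}{y}-\frac y2\Big)=\|p\|-\sqrt{2(q'-q)} .
$$

By Lemma 3.2, $J'_{q+}=0$ and $J_{q+}=\|p\|^2/2$. Also $J_q\le\|p\|^2/2$, because $H(p)=q$ by (5.1). Since the probabilities are monotone in the threshold, (2.7) and (2.9) at $q$ follow from the same bounds at $q'$ on letting $q'\downarrow q$. This finishes the proof of Theorems 2.1 and 2.2.

For Theorem 2.3 we need $\hat u$ with $t^{-1}\ln P(L^{\hat u}_t>q)\to0$. If $p\ne0$, choose $\hat u$ with $N(\hat u)=-p$. Then $M(\hat u)>q$, and (2.3) applies.

Suppose $p=0$. By (2.5), this situation is described exactly by the first four conditions in (2.10). If $N(u)\ne0$, then by (5.1) and (2.3), $P(L^u_t>q)$ decays at the positive rate $\|N(u)\|^2/8$. If $N(u)=0$, then $P(L^u_t>q)=P(Z_0>1)$ for all $t$. So a suitable $\hat u$ exists if and only if $P(Z_0>1)>0$. ∎

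## 6 Concluding remarks

The argument also gives bounds for a fixed horizon. If $q$ is regular and $Z_0=1$, Lemma 4.1 with $\epsilon=y=0$ shows that, for every $t>0$,

$$
\Phi(\rho_q\sqrt t)\le\sup_\pi P(L^\pi_t\ge q)\le\Phi(\rho_q\sqrt t)+e^{-\rho_q^2t/2}.
$$

In the same setting, let $\lambda=-\rho/\sigma$, which is at most one because $\kappa\ge0$. The exponential of (4.1) has expectation exactly one when $\pi=\hat u$. Writing $Z^\pi_t$ for the ratio produced by $\pi$, we obtain

$$
E\big[Z^\pi_t\,(Z^{\hat u}_t)^{\lambda-1}\big]\le E\big[(Z^{\hat u}_t)^{\lambda}\big].
$$

This is the first order condition for power utility with exponent $\lambda$. It accounts for the role of that utility in [6, 8, 9, 16].

As an illustration, consider the Black–Scholes model, with $n=m=1$, $b>0$, $a\ge r$, $\alpha=\beta=0$ and $Z_0=1$. Here $q_0=r$. For $q>r$, maximising in (2.4) gives

$$
\hat u=\frac{\sqrt{2(q-r)}}{b},\qquad \rho_q=\frac{a-r}{b}-\sqrt{2(q-r)},
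$$

in agreement with Section 6 of [11]. The choice $a=r=q$ is the simplest instance of (2.10). The optimal decay rate of $P(L^\pi_t>q)$ is then zero. Constant portfolios approach this rate as $u\to0$ through nonzero values, but $P(L^0_t>q)=0$, so none attains it.

## References

[1] R. M. Bell and T. M. Cover. Competitive optimality of logarithmic investment. *Math. Oper. Res.*, 5:161–166, 1980.

[2] S. Browne. Beating a moving target: optimal portfolio strategies for outperforming a stochastic benchmark. *Finance Stoch.*, 3:275–294, 1999.

[3] H. Föllmer and P. Leukert. Quantile hedging. *Finance Stoch.*, 3:251–273, 1999.

[4] H. Föllmer and W. Schachermayer. Asymptotic arbitrage and large deviations. *Math. Financ. Econ.*, 1:213–249, 2008.

[5] P. Guasoni and S. Robertson. Portfolios and risk premia for the long run. *Ann. Appl. Probab.*, 22:239–284, 2012.

[6] H. Hata, H. Nagai, and S.-J. Sheu. Asymptotics of the probability minimizing a "down-side" risk. *Ann. Appl. Probab.*, 20:52–89, 2010.

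[7] I. Karatzas, J. P. Lehoczky, S. E. Shreve, and G.-L. Xu. Martingale and duality methods for utility maximization in an incomplete market. *SIAM J. Control Optim.*, 29:702–730, 1991.

[8] H. Nagai. Downside risk minimization via a large deviations approach. *Ann. Appl. Probab.*, 22:608–669, 2012.

[9] H. Pham. A large deviations approach to optimal long term investment. *Finance Stoch.*, 7:169–195, 2003.

[10] H. Pham. Long time asymptotics for optimal investment. arXiv:1408.6455.

[11] A. A. Puhalskii. On portfolio choice by maximising the outperformance probability. Version of December 17, 2008, to which all our citations refer. Published in *Math. Finance*, 21:145–167, 2011.

[12] A. A. Puhalskii. On long term investment optimality. arXiv:1609.00587.

[13] A. A. Puhalskii and M. J. Stutzer. On minimising a portfolio's shortfall probability. arXiv:1602.02192.

[14] A. D. Roy. Safety first and the holding of assets. *Econometrica*, 20:431–449, 1952.

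[15] M. Stutzer. A portfolio performance index. *Financial Analysts Journal*, 56(3):52–61, 2000.

[16] M. Stutzer. Portfolio choice with endogenous utility: a large deviations approach. *J. Econometrics*, 116:365–386, 2003.
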